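\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dc}{\text{dc}^2}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}
\title{The spectrum of full-set $\dc$-balanced codes: best polynomial approximations and nonexistence of linear recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the cubic approximation of Immink and Cai to the auto-correlation function of full-set $\dc$-balanced codes can be improved. For fixed $d$ and large codeword length $n$, the best polynomial of degree at most $d$ leaves a relative error of exact order $n^{1-\lceil d/2\rceil}$ in the spectrum. We then show that the number of codewords, the low-frequency spectral weight, the auto-correlation at any fixed positive lag, and the spectrum at any fixed frequency in $(0,\pi]$ satisfy no linear recurrence in $n$ with polynomial coefficients. We also bound the accuracy with which such a recurrence can hold.
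\end{abstract}

\section{Introduction}
Codes with a spectral null at zero frequency are used in cable transmission, data storage, and visible light communications. For the code that consists of all dc-balanced words of length $n$, Franklin and Pierce~\cite{FP} found the spectrum in closed form. Stronger suppression of the lowest frequencies is obtained with the $\dc$-balanced codes of Immink and Beenker~\cite{IB}, for which no such formula is known. Immink and Cai modelled their auto-correlation function by a parabola~\cite{IC1}. In~\cite{IC2} they derived a more accurate cubic from the central limit theorem, and named an expression for the spectral properties at large $n$ as an open problem.

We ask how far this line of work can be taken, and give two answers. First, we find the order of the least error of a polynomial of each fixed degree (Theorem~\ref{th1}). A quartic improves on the best cubic by at most a constant factor, and every two further degrees gain a factor $n$.

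Second, and this is our main result, there is no formula of the Franklin--Pierce kind (Theorem~\ref{th2}). A sequence is \emph{P-recursive} if it satisfies a nontrivial linear recurrence with polynomial coefficients. This class contains the rational functions of $n$ and the usual single and multiple binomial sums~\cite{WZ}. We show that the number of codewords, the low-frequency spectral weight, the auto-correlation at a fixed positive lag, and the spectrum at a fixed frequency in $(0,\pi]$ all lie outside it. The obstruction is found in the denominators of the higher corrections to the central limit theorem.

Section~\ref{back} gives the background. In Section~\ref{auto} we expand the auto-correlation function to all orders and treat polynomial approximations. Section~\ref{rec} deals with recurrences, and Section~\ref{conc} concludes.

\section{Background on $\dc$-balanced codes}\label{back}
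Throughout, $n$ is a multiple of 4 and $\iota=\sqrt{-1}$. The full set of $\dc$-balanced words is
$$S_2=\Big\{x\in\{-1,1\}^n:\ \sum_j x_j=\sum_j jx_j=0\Big\}.$$
Its size $N_n$ is the middle coefficient of the Gaussian binomial coefficient with parameters $n$ and $n/2$. Let $r(j,l)$ be the average of $x_jx_l$ over $S_2$. The auto-correlation function and the spectrum are
\begin{equation}\label{def}
\rho_n(i)=\frac1n\sum_{j=1}^{n-i}r(j,j+i),\qquad H_n(\omega)=1+2\sum_{i=1}^{n-1}\rho_n(i)\cos i\omega .
\end{equation}
The spectrum is also the average of $n^{-1}|\sum_j x_je^{\iota j\omega}|^2$ over $S_2$, and so it has a fourth-order zero at $\omega=0$. The low-frequency spectral weight is $\chi_n=\lim_{\omega\to0}H_n(\omega)/\omega^4$.

We write
$$t=\frac1n,\qquad u_j=-1+(2j-1)t,\qquad \overline{\phi}=t\sum_{j=1}^n\phi(u_j).$$
Define the tangent numbers $T_k$ and the rationals $b_g$ by
$$\tan\zeta=\sum_k T_k\frac{\zeta^k}{k!},\qquad \frac{\zeta}{\sinh\zeta}=\sum_g b_g\zeta^g .$$
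The $T_k$ are positive integers for odd $k$ and vanish for even $k$. From $\overline{e^{\zeta u}}=t\sinh\zeta/\sinh t\zeta$ we have
\begin{equation}\label{pow}
\frac{\overline{u^k}}{k!}=\sum_{f+g=k;\ f,g\text{ even}}\frac{b_g\,t^g}{(f+1)!}.
\end{equation}

\section{Auto-correlation function}\label{auto}
\subsection{Counting of codewords to all orders}
Let $a,y$ be variables, and put $\alpha=\alpha(u)=a+yu$ and $\alpha_j=\alpha(u_j)$. The \emph{weight} of a monomial $c\,a^ey^ft^g$ is $w=(e+f)/2+g$. Define $W=n\,\overline{\log\cos\alpha}+n(a^2/2+y^2/6)$. By (\ref{pow}),
\begin{equation}\label{W}
W=-\sum_{e,f,g} T_{e+f+g-1}\,b_g\,\frac{a^ey^{f+g}t^{g-1}}{e!\,(f+1)!},
\end{equation}
where $e,f,g\ge0$ are even and the triples $(0,0,0)$, $(2,0,0)$, $(0,2,0)$ are omitted. Every term has weight at least 1.

Let $\E$ be the termwise expectation when $a$ and $y$ are independent centred Gaussian variables with variances $t$ and $3t$. Thus
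\begin{equation}\label{mom}
\E[a^ey^f]=(e-1)!!\,(f-1)!!\,3^{f/2}\,t^{(e+f)/2}
\end{equation}
for even $e,f$, and the other moments vanish. For a series $G$ in $a,y,t$, define the formal series in $t$
$$Z=\sum_k Z_kt^k=\E[e^W],\qquad \av G=\E[Ge^W]/Z .$$
The sign $\sim$ denotes an asymptotic expansion to all orders in $t$.

\begin{lemma}\label{exp}
We have $2^{-n}N_n\sim(4\sqrt3/\pi)\,t^2Z$. Uniformly in $j\ne l$, with $u_j,u_l$ treated as parameters,
$$r(j,l)\sim-\av{\tan\alpha_j\tan\alpha_l}.$$
\end{lemma}
\begin{IEEEproof}
Both $\sum x_j$ and $\sum jx_j$ are even for every $x\in\{-1,1\}^n$. Fourier inversion therefore gives
\begin{equation}\label{int}
N_n=\frac{2^{n+1}}{\pi^2n}\int_{-n\pi/4}^{n\pi/4}\int_{-\pi/2}^{\pi/2}\ \prod_{k=1}^n\cos\alpha_k\ da\,dy .
\end{equation}
We obtain $N_nr(j,l)$ on replacing $\cos\alpha_j\cos\alpha_l$ by $-\sin\alpha_j\sin\alpha_l$. Both integrands are at most $\exp(1-\frac12\sum\sin^2\alpha_k)$ in absolute value, and
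$$\sum_k\sin^2\alpha_k=\frac n2\big(1-\varphi(y)\cos2a\big),\qquad \varphi(y)=\overline{\cos 2yu}=\frac{t\sin2y}{\sin2ty}.$$
For $|y|\le\pi/2$ we have $0\le\varphi(y)\le1-cy^2$ with an absolute $c>0$. In the rest of the range, $|\varphi(y)|\le1/2$. Hence the region outside $|a|,|y|\le n^{-2/5}$ contributes less than any power of $t$ to the integrals.

Inside that square, the product equals $e^{-n(a^2/2+y^2/6)}e^W$ with $W=O(n^{-3/5})$. If $e^W$ and the tangents are expanded up to weight $K$, the remainder is bounded by $t^{K+1/2}$ times a polynomial in $\sqrt n|a|$ and $\sqrt n|y|$, uniformly in $j,l$. We may thus integrate termwise over the plane. The Gaussian factor has integral $2\pi\sqrt3\,t$, which gives the constant.
\end{IEEEproof}

\subsection{Approximation by polynomials}
For a real polynomial $Q$, let $H_Q$ be the spectrum obtained from (\ref{def}) with $Q(i)$ in place of $\rho_n(i)$. Define
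$$\delta_d(n)=\inf_Q\max_{1\le i<n}|Q(i)-\rho_n(i)|,\qquad \varepsilon_d(n)=\inf_Q\sup_{0<\omega\le\pi}\Big|\frac{H_Q(\omega)}{H_n(\omega)}-1\Big|,$$
where $\deg Q\le d$ and the coefficients of $Q$ may depend arbitrarily on $n$.

\begin{theorem}\label{th1}
Fix $d\ge1$ and let $s=\lceil d/2\rceil$. As $n\to\infty$,
$$\delta_d(n)=\Theta(n^{-s}),\qquad \varepsilon_d(n)=\Theta(n^{1-s}).$$
\end{theorem}
\begin{IEEEproof}
\emph{Expansion.} In $\av{\tan\alpha(u)\tan\alpha(u')}$ every factor $u$ or $u'$ comes with a factor $y$, and $W$ has positive weight. So the coefficient of $t^k$ is a polynomial in $u,u'$ of degree at most $2k$, whose part of degree $2k$ is
$$3^k(2k-1)!!\sum_{e+f=2k}T_eT_f\frac{u^eu'^f}{e!\,f!}.$$
Put $\tau=i/n$ and $u'=u+2\tau$. By the Euler--Maclaurin formula, the sum $t\sum_{j\le n-i}$ in (\ref{def}) equals $\frac12\int_{-1}^{1-2\tau}du$, plus terms of higher order in $t$ and of degree at most $2k$ in $\tau$. For odd $e$ we have $\int_0^{-2\tau}u^e(u+2\tau)^fdu=(2\tau)^{e+f+1}e!f!/(e+f+1)!$. Therefore, uniformly in $1\le i<n$,
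\begin{equation}\label{rho}
\rho_n(i)\sim\sum_{k\ge1}t^kR_k(\tau),
\end{equation}
where $R_k$ is a polynomial of degree exactly $2k+1$, with leading coefficient
$$\ell_k=-\frac{12^k(2k-1)!!}{(2k+1)!}\sum_{e+f=2k}T_eT_f<0 .$$

\emph{Lower bounds.} Let $\epsilon(i)=\rho_n(i)-Q(i)$ and $h=\lfloor n/(2s+3)\rfloor$. The difference of order $2s+1$ and step $h$ annihilates $Q$ and $R_1,\dots,R_{s-1}$. Hence, for $|l|<h$,
\begin{equation}\label{diff}
\sum_{k=0}^{2s+1}(-1)^{k+1}\binom{2s+1}{k}\epsilon\big((k+1)h+l\big)=(2s+1)!\,\ell_s(ht)^{2s+1}t^s+O(t^{s+1}).
\end{equation}
This gives the lower bound on $\delta_d$.

The $\epsilon(i)$ are Fourier coefficients of $H_n-H_Q$, and the Fej\'er kernel is nonnegative with mean one. Thus each sum $\sum_{|l|<h}(1-|l|/h)\,\epsilon((k+1)h+l)$ is at most $\sup|H_n-H_Q|$ in absolute value. Summing (\ref{diff}) with these weights, whose total is $h$, gives $\sup|H_n-H_Q|\ge ct^{s-1}$ with $c=c(s)>0$. Since $H_n=O(1)$ by (\ref{rho}), the lower bound on $\varepsilon_d$ follows.

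\emph{Upper bounds.} Let $Q$ be the sum of the first $s-1$ terms of (\ref{rho}). Then $\deg Q\le d$ and $\epsilon=O(t^s)$. By adding to $Q$ an affine function of $\tau$ with coefficients $O(t^s)$, we can arrange that $\sum\epsilon(i)=\sum i^2\epsilon(i)=0$. This is the correction device of~\cite{IC2}; the normalized linear system has a determinant tending to $\frac14-\frac16\ne0$. Taylor's formula for the cosine now gives
\begin{equation}\label{err}
|H_n(\omega)-H_Q(\omega)|=O(t^{s-1})\min\{1,(n\omega)^4\}.
\end{equation}

It remains to prove $H_n(\omega)\ge c\min\{1,(n\omega)^4\}$ for large $n$. Let $\Pi$ be the orthogonal projection whose kernel consists of the affine sequences. Put $f_j=e^{\iota j\omega}$ and $H^*(\omega)=\|\Pi f\|^2/(n-2)$. The trace of $\Pi$ is $n-2$, and its off-diagonal entries are
$$-t\big(1+3u_ju_l/(1-t^2)\big)=r(j,l)+O(t^2).$$
Thus $H^*$ has the form (\ref{def}) with auto-correlation $\rho_n(i)+O(t^2)$, and it has a fourth-order zero at $0$. So (\ref{err}) holds for $H_n-H^*$ with $s=2$.

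The second difference of step $h=\min\{n/4,\lfloor\pi/\omega\rfloor\}$ has norm at most 4 and annihilates affine sequences. Applying it to $f$ gives
$$\|\Pi f\|^2\ge(n-2h)\sin^4(h\omega/2)\ge cn\min\{1,(n\omega)^4\},$$
which completes the proof.
\end{IEEEproof}

\subsection{Results of computations}
The part of $W$ of weight 1 is $-(24t)^{-1}\int_{-1}^1\alpha^4du$. Using (\ref{mom}), we find $Z=1-\frac65t+O(t^2)$ and
\begin{equation}\label{pair}
\av{\tan\alpha(u)\tan\alpha(u')}=t(1+3uu')+t^2\Big\{3(u^2+u'^2)(1+3uu')-\frac{12}5uu'\Big\}+O(t^3).
\end{equation}
Summation gives the quintic
\begin{equation}\label{quint}
\rho_n(i)=-\frac2n(1-\tau)(1-\tau-\tau^2)-\frac{12}{5n^2}(1-\tau)(2-7\tau+13\tau^2-6\tau^3-6\tau^4)+O(n^{-3}).
\end{equation}
Its first term is the cubic of~\cite{IC2}, and the coefficient $6/5$ in $Z$ explains the empirical constant $1.211$ found there. From $\chi_n=\frac1{12}\sum i^4\rho_n(i)$ we obtain
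$$\chi_n=\frac{n^4}{720}+\frac{n^3}{280}+O(n^2).$$
Table~\ref{tab} compares this with the values published in~\cite{IC2}.

\begin{table}[h]
\caption{Low-frequency spectral weight. The cubic and exact columns are from~\cite{IC2}.}\label{tab}
$$\begin{array}{r|r|r|r}\hline
n&\text{corrected cubic}&n^4/720+n^3/280&\text{exact}\\\hline
32&1629.48&1573.38&1576.72\\
64&24723.13&24237.92&24250.79\\
128&384339.75&380316.85&380367.61\\
256&6057889.79&6025150.98&6025352.62\\\hline
\end{array}$$
\end{table}

\section{Nonexistence of recurrences}\label{rec}
\subsection{Main result}
An \emph{operator of size $(J,D)$} is a map
$$(Lf)_n=\sum_{j=0}^JP_j(n)f_{n+4j},$$
where the $P_j$ are complex polynomials of degree at most $D$, not all zero.

\begin{theorem}\label{th2}
Let $F_n$, for $n\equiv0\pmod 4$, be one of the sequences
$$2^{-n}N_n,\qquad \chi_n,\qquad \rho_n(i)\ \ (i\ge1\text{ fixed}),\qquad H_n(\omega)\ \ (0<\omega\le\pi\text{ fixed}).$$
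There is a constant $C$, depending only on this choice, such that for all $J,D\ge0$ no operator $L$ of size $(J,D)$ satisfies
$$(LF)_n=O(n^{-K}),\qquad K=C(J+1)(J+D+1).$$
In particular, $N_n$, $\chi_n$, $\rho_n(i)$ and $H_n(\omega)$ are not P-recursive.
\end{theorem}

It follows that if a formula $f_n$ is annihilated by an operator of size $(J,D)$, then its error $F_n-f_n$ is not $O(n^{-K-D})$.

For the first three sequences and $1\le J\le D$, the exponent $K$ is optimal up to a constant factor. Indeed, the expansion of $LF$ begins no earlier than $n^{D+4}$, and $L$ has $(J+1)(D+1)$ free coefficients. By linear algebra, some $L$ gives $(LF)_n=O(n^{4-J(D+1)})$.

The idea of the proof is as follows. A recurrence of order $J$ allows new powers of a prime $p$ to enter the denominators of an expansion in at most $J$ residue classes of the index modulo $p$. We show that they enter in more.

\subsection{A test for recurrences}
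Fix $J$ and $D$. By Bertrand's postulate, we can choose a prime $p>100(J+D+1)$ that exceeds any given constant depending on $F$ and satisfies $p=O(J+D+1)$.

We work over $\mathbb K=\mathbb Q$, or over $\mathbb K=\mathbb Q(z)$ with $z=e^{\iota\omega}$ when $F_n=H_n(\omega)$. For large $p$ there is an integer-valued valuation $v$ on $\mathbb K$ with $v(p)=1$ and, in the second case, $v(z)=v(z-1)=0$. For algebraic $z$, take an unramified prime above $p$. For transcendental $z$, take the least $p$-adic valuation of the coefficients of a polynomial in $z$, extended to quotients. A number or monomial is \emph{$p$-integral} if its valuation is nonnegative, and a \emph{unit} has valuation zero. Congruences between $p$-integral numbers are modulo $p$.

Put $\eta=(-1)^{(p-1)/2}$ and $q=(2^{p-1}-1)/p$. For even $k\ge2$, we have $T_{k-1}=(-1)^{k/2-1}2^k(2^k-1)B_k/k$, where $B_k$ is the Bernoulli number. Kummer's congruence says that $B_k/k$ modulo $p$ depends only on $k$ modulo $p-1$ if $(p-1)\nmid k$. The von Staudt--Clausen theorem gives $pB_{p-1}\equiv-1$; for both results see~\cite[Ch.~15]{IR}. Hence
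\begin{equation}\label{kum}
T_{\nu(p-1)+1}\equiv\eta^\nu,\qquad T_{p+2}\equiv2\eta,\qquad T_{p-2}\equiv-\eta q .
\end{equation}
We distinguish two cases, and define $\kappa$ accordingly:
$$\text{Case A: } q\not\equiv0,\ \ \kappa=\frac{p-3}2;\qquad\qquad \text{Case B: } q\equiv0,\ \ \kappa=\frac{p-1}2 .$$
Call $k$ a \emph{jump} of a Laurent series $\sum c_lt^l$ if
$$v(c_l)>v(c_k)\ \text{ for } l<k,\qquad v(c_l)\ge v(c_k)\ \text{ for } k<l<k+\kappa .$$
Operators act on such series through $n=1/t$ and the shift $t\mapsto t/(1+4t)$. This agrees with their action on asymptotic expansions.

\begin{lemma}\label{test}
Suppose that $F=\sum c_lt^l\in\mathbb K((t))$ has $J+1$ jumps that are pairwise incongruent modulo $p$ and at most $K_0$. Then, for every $L$ of size $(J,D)$, the series $LF$ has a nonzero term of index at most $K_0+J$.
\end{lemma}
\begin{IEEEproof}
The vanishing of all these terms is a homogeneous linear system over $\mathbb K$ in the coefficients of $L$. We may therefore assume that $L$ is defined over $\mathbb K$. Write $L=\sum\lambda_{j,d}\,n^d\Delta^j$, where $\Delta f_n=f_{n+4}-f_n$, and scale so that $\min v(\lambda_{j,d})=0$. Let $h\in[-J,D]$ be the largest value of $d-j$ for which $\lambda_{j,d}$ is a unit.

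The series $n^d\Delta^jt^l$ has integer coefficients and begins with
$$(-4)^j\,l(l+1)\cdots(l+j-1)\,t^{l+j-d}.$$
Let $k$ be a jump. The coefficient of $t^{k-h}$ in $LF$ involves only $c_l$ with $l\le k+J+D<k+\kappa$. So the non-unit $\lambda_{j,d}$ contribute terms of valuation greater than $v(c_k)$. The unit $\lambda_{j,d}$ involve only $l\le k$. Up to terms of valuation greater than $v(c_k)$, the coefficient is therefore $I(k)c_k$, where
$$I(k)=\sum_{d-j=h,\ v(\lambda_{j,d})=0}\lambda_{j,d}(-4)^j\,k(k+1)\cdots(k+j-1).$$
The summands have different degrees, so $I$ is a nonzero polynomial modulo $p$ of degree at most $J$. One of the $J+1$ jumps is not a root of it.
\end{IEEEproof}

From now on, series are read only up to weight $(J+2)p$. All factorials that occur then have arguments less than $p^2$, so that $v(k!)=\lfloor k/p\rfloor$. We also use
$$v(b_g)\ge-\lfloor g/(p-1)\rfloor .$$
Indeed, this bound holds for the coefficients of $\sinh\zeta/\zeta$, and it is preserved by products and by inversion of series with constant term 1. For the same reason it holds for the coefficients of $\zeta\cot\zeta$.

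\subsection{The number of codewords}
Say that a monomial $c\,a^ey^ft^g$ of weight $w$ has \emph{type} $(\nu_1,\nu_2)$, where $\nu_1,\nu_2\ge0$ and $\nu=\nu_1+\nu_2$, if
$$v(c)\ge-\nu,\qquad e\ge\nu_1p,\qquad f\ge\nu_2(p-1),\qquad w\ge\nu\kappa .$$
Types add under multiplication. A monomial with an assigned type is \emph{critical} if $w=\nu\kappa$.

We first assign a type to the term $(e,f,g)$ of (\ref{W}). Write $e=\nu_1p+e'$ and $f+1=\mu p+f'$ with $0\le e',f'<p$. Put
$$\nu_2=\mu+\lfloor g/(p-1)\rfloor,\qquad \sigma=(\nu_1+e')+(\mu+f').$$
The first bracket in $\sigma$ is even and the second is odd. The first three conditions for type $(\nu_1,\nu_2)$ hold, and
$$2w-\nu(p-1)\ge\sigma-3+2g,$$
with equality if $g=0$. The only term with $g=0$ and $\sigma=1$ is
$$V=-T_{p-2}\,\frac{y^{p-1}}{p!\,t},\qquad\text{of weight }\frac{p-3}2 .$$
In Case A, $V$ has type $(0,1)$ and is the only critical term. In Case B, $V$ is $p$-integral and we give it type $(0,0)$. The critical terms are then those with $g=0$ and $\sigma=3$. In either case, let $W_c$ be the sum of the critical terms.

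Now expand $e^W$ into products $\prod M^{k}/k!$ over distinct terms $M$ of $W$. If $k\ge p$, then $M$ has weight at most $J+2<\kappa$, and so has type $(0,0)$. Since $M$ contains $a^2$ or $y^2$, the monomial $M^k/k!$ has type $(\lfloor k/p\rfloor,0)$ or $(0,\lfloor k/p\rfloor)$, and it is not critical. Thus $e^W$ is a sum of monomials with types, and the critical ones add up to $e^{W_c}$.

In our range of weights $\nu<p$. Counting the odd multiples of $p$ in (\ref{mom}), we find $v((e-1)!!)\ge\lceil\nu_1/2\rceil$ and $v((f-1)!!)\ge\lfloor\nu_2/2\rfloor$. So a monomial $M$ of type $(\nu_1,\nu_2)$ satisfies
\begin{equation}\label{val}
v(\E[M])\ge-\lfloor\nu_1/2\rfloor-\lceil\nu_2/2\rceil\ge-\lceil\nu/2\rceil .
\end{equation}

\begin{lemma}\label{Z}
For odd $\nu\le2J+1$, we have $v(Z_{\nu\kappa})=-(\nu+1)/2$, and $\nu\kappa$ is a jump of $Z$.
\end{lemma}
\begin{IEEEproof}
By (\ref{val}), $v(Z_l)\ge-(\nu-1)/2$ for $l<\nu\kappa$, and $v(Z_l)\ge-(\nu+1)/2$ for $l<(\nu+1)\kappa$. It suffices to prove the first assertion. Contributions to $Z_{\nu\kappa}$ of valuation $-(\nu+1)/2$ come only from critical monomials with $\nu_1+\nu_2=\nu$, $\nu_1$ even and $\nu_2$ odd.

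In Case A the only such monomial is $V^\nu/\nu!$. It has valuation $-\nu$, and $(\nu(p-1)-1)!!$ has valuation $(\nu-1)/2$, as required.

In Case B put $A=\eta a^p/p!$ and $Y=\eta y^p/p!$. As the weight is fixed, we set $t=1$. We use (\ref{kum}) and the congruence $(kp+l)!/((p!)^k\,k!\,l!)\equiv1$ for $k,l<p$. They show that, up to a factor congruent to 1, a critical term of $W$ equals
$$-\frac{A^{\nu_1}a^{e'}\,Y^{\mu}y^{f'}}{y\,\nu_1!\,e'!\,\mu!\,f'!},\qquad(\nu_1+e',\,\mu+f')=(2,1)\text{ or }(0,3).$$
By (\ref{val}), such factors change $Z_{\nu\kappa}$ only by terms of valuation greater than $-(\nu+1)/2$. We may therefore replace $W_c$ by
$$\frac{a^2}2+\frac{y^2}6-\frac{(a+A)^2(y+Y)}{2y}-\frac{(y+Y)^3}{6y}.$$
Expand the exponential of this expression in powers of $A$ and $Y$. The coefficient of $A^{\nu_1}Y^{\nu_2}$ is a $p$-integral combination of monomials $a^ky^l$, with $k$ even, $l$ odd, $0\le k\le2\nu$ and $|l|\le\nu$. By (\ref{mom}),
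$$\frac{\E[a^{\nu_1p+k}]}{\E[a^{\nu_1p}]}\equiv(k-1)!!,\qquad
\frac{\E[y^{\nu_2p+l}]}{\E[y^{\nu_2p-1}]}\equiv\begin{cases}0,&l\ge1,\\ (-1/6)^h/h!,&l=-1-2h,\ h\ge0.\end{cases}$$
The first value is the $k$th moment of a standard Gaussian variable. The second is the coefficient of $y^{-1}$ in $y^le^{-y^2/6}$.

The contribution of $(\nu_1,\nu_2)$ is thus a product of two numbers. One is $(\eta/p!)^\nu\,\E[a^{\nu_1p}]\,\E[y^{\nu_2p-1}]$, of valuation exactly $-(\nu+1)/2$. The other is congruent to the coefficient of $A^{\nu_1}Y^{\nu_2}y^{-1}$ in
$$\int_{-\infty}^{\infty}\exp\Big(-\frac{(a+A)^2(y+Y)}{2y}-\frac{(y+Y)^3}{6y}\Big)\frac{da}{\sqrt{2\pi}}
=\Big(1+\frac Yy\Big)^{-1/2}\exp\Big(-\frac{y^2}6\Big(1+\frac Yy\Big)^3\Big),$$
where $A$ and $Y$ are now independent symbols. The right side does not contain $A$, so only $\nu_1=0$ remains. For $\nu=2h+1$, the coefficient of $Y^\nu y^{-1}$ is
$$\frac{(-1/6)^h}{h!}\binom{3h-\frac12}{2h+1}.$$
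This is a unit, because $p>6h+3$.
\end{IEEEproof}

The indices $\kappa,3\kappa,\dots,(2J+1)\kappa$ are incongruent modulo $p$ and less than $(J+1)p$. Lemmas~\ref{exp}--\ref{Z} therefore prove Theorem~\ref{th2} for $2^{-n}N_n$.

\subsection{Averages over the code}
Let $\cR$ be the ring of power series in $a,y,t$ whose monomials $c\,a^ey^ft^g$ satisfy
\begin{equation}\label{ring}
v(c)\ge-\lfloor e/p\rfloor-\lfloor f/(p-1)\rfloor .
\end{equation}
The monomials of $e^W$ also satisfy (\ref{ring}), although they may have $g<0$. The next lemma shows that one early denominator $p$ in an average forces many jumps.

\begin{lemma}\label{ratio}
Let $G$ be a series with terms of weight at least 1 such that $ty^4G\in\cR$, and write $\av G=\sum c_kt^k$. Suppose that some $c_k$ with $k\le\kappa+2$ is not $p$-integral, and let $m$ be the first such index. Then $m,m+\kappa,\dots,m+J\kappa$ are jumps of $\av G$, and the coefficients at these indices have negative valuation.
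\end{lemma}
\begin{IEEEproof}
Define the \emph{level} of a monomial as its valuation plus $w/\kappa$. Levels add under multiplication, and the monomials of $e^W$ have nonnegative level. By (\ref{val}) and Lemma~\ref{Z}, the terms $1$ and $Z_\kappa t^\kappa$ of $Z$ have level zero, and all others have positive level. Hence
\begin{equation}\label{inv}
1/Z=\sum_{j\ge0}(-Z_\kappa t^\kappa)^j+(\text{terms of positive level}).
\end{equation}

Put $\Gamma=\sum_{k<m}c_kt^k$. Since $ty^4(G-\Gamma)\in\cR$, the monomials of $G-\Gamma$ have level at least $-3/\kappa$. So do the monomials $M=c\,a^ey^ft^g$ of $(G-\Gamma)e^W$, and they satisfy
$$v(c)\ge-\lfloor e/p\rfloor-\lfloor(f+4)/(p-1)\rfloor .$$
If $v(c)\le-2$, then $e\ge p$ or $f\ge2p-6\ge p$, and the moment of $a^ey^f$ is divisible by $p$. Thus every $\E[M]$ has valuation at least $-1$ or level at least $1-3/\kappa$.

The series $\E[(G-\Gamma)e^W]=Z\,(\av G-\Gamma)$ begins with $c_mt^m$, whose level is at most $2/\kappa<1-3/\kappa$. It follows that $v(c_m)=-1$ and that every later term has greater level. Multiplying by (\ref{inv}), we see that the terms of least level in $\av G-\Gamma$ are exactly those of index $k=m+j\kappa$, and that $v(c_k)=-1-j$.

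For these $k$ and all $l\ge m$ we have $v(c_l)\ge v(c_k)+(k-l)/\kappa$. Valuations are integers, and $c_l$ is $p$-integral for $l<m$. So $k$ is a jump.
\end{IEEEproof}

Such jumps survive the addition of a $p$-integral polynomial, and are merely shifted on multiplication by a nonzero constant and a power of $t$. For each remaining sequence we exhibit a suitable $G$ and verify the hypothesis of Lemma~\ref{ratio}. Lemma~\ref{test}, with $K_0=O((J+1)p)$, then gives Theorem~\ref{th2}.

We argue by contradiction. If the hypothesis fails, then $\Gamma=\sum_{1\le k\le\kappa+2}c_kt^k$ is $p$-integral and
\begin{equation}\label{contra}
\E[(G-\Gamma)e^W]=O(t^{\kappa+3}).
\end{equation}

\subsection{Low-frequency spectral weight}
Let $\psi(u)=u^2-(1-t^2)/3$, so that $\overline\psi=\overline{\psi u}=0$. The number $64\chi_n/n^3$ is the average of $(\sum\psi(u_j)x_j)^2$ over $S_2$. By Lemma~\ref{exp},
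$$64\,t^4\chi_n\sim\overline{\psi^2}+\av G,\qquad G=\overline{\psi^2\tan^2\alpha}-X^2/t,\qquad X=\overline{\psi\tan\alpha}.$$
The polynomial $\overline{\psi^2}$ is $p$-integral. By (\ref{pow}), both $y^h\,\overline{u^h\tan\alpha}$ and $y^h\,\overline{u^h\tan^2\alpha}$ lie in $\cR$ for $0\le h\le4$. Hence $ty^4G\in\cR$. The terms of $X$ have weight at least $3/2$, so those of $G$ have weight at least 1.

We examine weights up to $\kappa$ in (\ref{contra}). A monomial of $e^W$ that is not $p$-integral has weight at least $\kappa$, so it plays no part. By (\ref{pow}), $\overline{u^k}$ is $p$-integral for $k<p-1$, and $p\,\overline{u^k}$ is $p$-integral for $k\le p+3$.

In $X=\sum_kT_k\overline{\psi\alpha^k}/k!$, the terms with $k\le p-4$ are thus $p$-integral. In Case B, so is the term $k=p-2$. Hence $X$ is $p$-integral below weight $\kappa+\frac12$, and $X^2/t$ is $p$-integral below weight $\kappa+1$.

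It remains to consider
$$\overline{\psi^2\tan^2\alpha}=\sum_{k\ge2\text{ even}}\frac{T_{k+1}}{k!}\,\overline{\psi^2\alpha^k}.$$
Let $k$ be the first of $p-5$, $p-3$, $p-1$ for which $T_{k+1}$ is a unit. By (\ref{kum}) it exists and $k/2\le\kappa$. All earlier terms are $p$-integral. Up to a $p$-integral number, the coefficient of $t^{k/2}$ on the left of (\ref{contra}) is therefore
\begin{equation}\label{chi}
\frac{T_{k+1}(k-1)!!}{k!}\int_0^1\Big(u^2-\frac13\Big)^2(1+3u^2)^{k/2}\,du .
\end{equation}
Only the term $u^{p-1}$ of the integrand produces a denominator $p$. Its coefficient is $3^{(p-5)/2}$ times
$$1,\qquad \frac k2-2\equiv-\frac72,\qquad\text{or}\qquad\binom{k/2}2-k+1\equiv\frac{19}8,$$
for $k=p-5$, $p-3$ or $p-1$, respectively. These are units, so (\ref{chi}) has valuation $-1$. This contradicts (\ref{contra}) and proves Theorem~\ref{th2} for $\chi_n$.

\subsection{Auto-correlation function and spectrum}
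Both sequences are handled by one computation.

\begin{lemma}\label{two}
Let $G\in\cR$ have terms of weight at least 1, and let $G|_{y=0}=(1-\beta t)\tan^2a$ with an integer $\beta$. Suppose that the coefficient of $y^{p-1}$ in $G$ equals $\theta\eta(1+a^2)/p!$, with $\theta\in\{0,1\}$, apart from $p$-integral terms and terms of weight greater than 1. If (\ref{contra}) holds with $\Gamma$ $p$-integral, then
\begin{equation}\label{cong}
\theta+q(1-c_1)\equiv0,\qquad \theta+q(1-\beta-c_2)+\frac{c_1-3}2\equiv0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider a product of a monomial of $G-\Gamma$ with terms of $W$, of total weight at most $(p+1)/2\le\kappa+2$. The factorials of the exponential series are units here. At most one factor fails to be $p$-integral, and that factor has valuation $-1$. The moment (\ref{mom}) cancels this denominator if the total degree in $a$ or in $y$ is at least $p$. By (\ref{ring}), the denominator can thus survive only if that factor has degree exactly $p-1$ in $y$ and all other factors are free of $y$.

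By (\ref{W}) and (\ref{kum}), the coefficient of $y^{p-1}$ in $W$ begins with $\eta(q-a^2/2)/(p!\,t)$, apart from $p$-integral terms. Also $e^W|_{y=0}=1-a^4/(12t)+\cdots$. Up to weight $(p+1)/2$, and apart from $p$-integral terms, the left side of (\ref{contra}) is therefore
$$\frac{\eta\,\E[y^{p-1}]}{p!}\ \E\Big[\Big\{\theta(1+a^2)+\frac{(1-\beta t)\tan^2a-c_1t-c_2t^2}{t}\Big(q-\frac{a^2}2\Big)\Big\}\Big(1-\frac{a^4}{12t}\Big)\Big].$$
The first factor is $t^{(p-1)/2}$ times a number of valuation $-1$. In the second we insert $\tan^2a=a^2+\frac23a^4+\cdots$ and the moments $t$, $3t^2$, $15t^3$. It becomes $(1-t/4)(\gamma_0+\gamma_1t)+O(t^2)$, where $\gamma_0$ and $\gamma_1$ are the two left sides in (\ref{cong}). By (\ref{contra}), both are divisible by $p$.
\end{IEEEproof}

\emph{Fixed lag.} By Lemma~\ref{exp}, $-\rho_n(i)\sim\av G$ with $G=t\sum_{j\le n-i}\tan\alpha_j\tan\alpha_{j+i}$. The identity
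$$\tan\alpha_j\tan\alpha_{j+i}=(\tan\alpha_{j+i}-\tan\alpha_j)\cot(2ity)-1$$
makes this sum telescope. With $\xi_j=1-(2j-1)t$, we get
$$G=2ity\cot(2ity)\cdot\frac1i\sum_{j=1}^i\frac{\tan(a+\xi_jy)-\tan(a-\xi_jy)}{2y}-1+it .$$
For $p>i$ this lies in $\cR$, and $\beta=i$. Up to weight 1, its coefficient of $y^{p-1}$ is $i^{-1}\sum_j\xi_j^p\,(T_p+T_{p+2}a^2/2)/p!$. So $\theta=1$, by (\ref{kum}).

From (\ref{quint}) we have $c_1=2$ and $c_2=\frac{24}5-4i$. The first congruence in (\ref{cong}) gives $q\equiv1$. The second then gives $3(10i-11)/10\equiv0$, which is false for $p>10i$. This proves Theorem~\ref{th2} for $\rho_n(i)$.

\emph{Fixed frequency.} Put $G_0=\overline{\tan^2\alpha}$ and $U_z=\sum_{j=1}^nz^j\tan\alpha_j$. By Lemma~\ref{exp},
$$H_n(\omega)\sim1+\av{G_0}-t\av{U_zU_{1/z}}.$$
Let $\nabla$ be the forward difference in $j$. Repeated summation by parts gives $U_z=z^n\Phi_z^+-\Phi_z^-$, where
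$$\Phi_z^\pm=-\sum_{l\ge0}\Big(\frac z{1-z}\Big)^{l+1}\nabla^l\tan\big(a+y(\pm1+(2j-1)t)\big)\Big|_{j=1}.$$
The $l$th term is divisible by $(ty)^l$, so these are well-defined series. The coefficient of $a^ey^f$ in $\Phi_z^\pm$ is a $p$-integral polynomial in $t$, divided by $e!\,f!$. Hence products of these series lie in $\cR$, and their monomials with $e,f<p$ are $p$-integral. The series $\Phi^\pm_z$ begins with $z(a\pm y)/(z-1)$, and at $y=0$ it equals $z\tan a/(z-1)$.

Suppose first that $z^4=1$, that is, $\omega=\pi$ or $\pi/2$. Then $H_n(\omega)\sim1+\av G$ with
$$G=G_0-t(\Phi_z^+-\Phi_z^-)(\Phi_{1/z}^+-\Phi_{1/z}^-).$$
Here $G\in\cR$, $\beta=0$, and $\theta=1$ by (\ref{pow}) and (\ref{kum}). The subtracted term begins with $4ty^2/|z-1|^2$. By (\ref{pair}), $c_1=2$ and $c_2=\frac{24}5-12/|z-1|^2$, which is $\frac95$ or $-\frac65$. But (\ref{cong}) requires $q\equiv1$ and $c_2\equiv\frac32$, which is false.

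Suppose next that $z^4\ne1$. The expansion of $H_n(\omega)$ is a combination of the sequences $1$, $z^n$, $z^{-n}$, with series in $t$ as coefficients. The last two sequences coincide if $z^4=-1$. A nontrivial combination of distinct unimodular exponentials does not tend to zero. So if $(LH)_n=O(n^{-K})$, the series $F^+$ that multiplies $z^n$ satisfies $L_zF^+=O(t^K)$. Here $L_z$ has the coefficients $z^{4j}P_j$, and is again of size $(J,D)$. It is therefore enough to treat $F^+$.

We have $F^+=t\av G/|z-1|^2$ with
$$G=|z-1|^2\,\Phi_z^+\Phi_{1/z}^-,$$
except that for $z^4=-1$ we take the mean of this series and the one with $z$ replaced by $1/z$. The factor $|z-1|^2=(z-1)(z^{-1}-1)$ is a unit of $\mathbb K$. Now $\beta=\theta=0$. The series $G$ begins with $a^2-y^2$, so $c_1=-2$. The first congruence in (\ref{cong}) gives $q\equiv0$, and the second then gives $-5/2\equiv0$, which is false. This completes the proof of Theorem~\ref{th2}.

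\subsection{Comparison with prior art}
The leading term of $N_n$ is due to Prodinger~\cite{Pr}. Freiman and Litsyn~\cite{FL} found the leading term for spectral nulls of every fixed order. The Fourier integral and the Edgeworth expansion in Lemma~\ref{exp} are standard tools. The accuracy of the parabola and the cubic was assessed numerically in~\cite{IC2}. Theorem~\ref{th1} gives matching upper and lower bounds for every fixed degree.

Well-known asymptotic proofs that a sequence is not P-recursive look for a term of forbidden shape, as in Flajolet, Gerhold and Salvy~\cite{FGS}, or for an irrational exponent, as in Bostan, Raschel and Salvy~\cite{BRS}. Our expansions contain only integer powers of $1/n$, multiplied by exponentials, and show neither feature. The principle behind Lemma~\ref{test}, that the indicial polynomial controls the denominators of a series solution, is classical. To our knowledge, its use on the corrections to the central limit theorem is new, and it was not previously known that $N_n$ is not P-recursive.

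\section{Conclusions}\label{conc}
For full-set $\dc$-balanced codes, a polynomial model of the auto-correlation function of fixed degree $d$ can reach a relative spectral error of order $n^{1-\lceil d/2\rceil}$, and no smaller order. The size of the code, its low-frequency spectral weight, its auto-correlation at a fixed positive lag, and its spectrum at a fixed frequency in $(0,\pi]$ are not P-recursive in $n$. A recurrence of order $J$ and degree $D$ fails for each of them within $O((J+1)(J+D+1))$ terms of the asymptotic expansion. Exact expressions of other kinds, such as the integral (\ref{int}) or a quotient of two P-recursive sequences, are not covered by this result.

\end{document}
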